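# Rewind Restore Light Transport: Unbiased Tours of Logarithmic Depth for Reversible Mutations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jump Restore algorithm divides a Markov chain Monte Carlo (MCMC) computation into independent tours. Each tour is still sequential, and one tour in a rarely discovered mode can consume much of the budget.

We show that, for reversible mutations, the tours themselves can be parallelized. Our sampler, *Rewind Restore*, has a time scale $D$ and a tolerance $\varepsilon$. For every choice of these it is exactly unbiased and uses at most $1+O(\varepsilon)$ times the expected work of Jump Restore. It completes a budget of $W$ mutations in $O(D\varepsilon^{-3}\log(2+W/D))$ expected rounds of parallel kernel calls. If the mutation relaxes within each of its modes in $D$ steps, the variance is at most $1+O(\varepsilon)$ times that of Jump Restore, under a second-moment condition on the integrand. The modes need not be known, and these overheads do not depend on their number, their weights or the difficulty of finding them.

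We extend the construction to reversible state-dependent transfers. We also show that depth of order $D\log(W/D)$ is necessary in the worst case for efficient black-box algorithms.

## 1 Introduction

Difficult light paths are expensive to find and comparatively cheap to explore once found. MCMC rendering exploits this by staying near a valuable path for many mutations. The rarer the discovery, the longer the stay must be to pay for it.

Holl, Singh and Seidel [2025] organize this exploration with the Restore process. A tour starts from a large step, mutates, and is killed at a rate inversely proportional to the target density. Independent tours give an unbiased image and can run simultaneously.

**Existing approaches and their limitations.** Running tours simultaneously does not shorten any of them, so the image must wait for the longest. Truncating tours introduces bias. Raising the killing rate throws expensive discoveries away. Splitting a tour into weighted copies leaves each copy with the full remaining lifetime.

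Yet a long tour need not indicate slow local mixing. It may have equilibrated within its mode almost at once and merely be waiting for its clock. We ask whether this wait can be removed without knowing the modes, without bias and without loss of efficiency.

**Our approach.** We grow each tour on a random tree, whose law is chosen so that the identity behind Restore's unbiasedness remains exact. For any reversible mutation kernel, with cost measured in kernel calls, we prove the following.

1. The estimator is unbiased, with no mixing assumption (Theorem 5.2).
2. The expected work grows by a factor of at most $1+25\varepsilon$, and the depth is logarithmic in the work. Neither bound needs a mixing assumption (Theorem 6.1).
3. The variance grows by a factor of at most $1+48\varepsilon$ if $D$ bounds the relaxation time *within* modes and a second-moment condition holds. This follows from a bound valid for every reversible kernel (Theorem 5.3).
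4. Analogous statements hold for reversible state-dependent transfers, with logarithmic depth per transfer (Theorem 7.1).

We also give instances on which, at this level of efficiency, Jump Restore needs tours of polynomial length and every black-box algorithm needs our logarithmic depth (Theorem 8.1).

**Outline of this work.** Section 2 reviews earlier work, Section 3 fixes the setting, and Section 4 illustrates the problem. Sections 5 and 6 present the sampler and its schedule. Section 7 treats state-dependent transfers and Section 8 optimality. The proofs are in the appendices.

## 2 Related work

**MCMC light transport.** Veach and Guibas [1997] brought Metropolis sampling to rendering, and Kelemen et al. [2002] introduced large steps in primary sample space. Energy redistribution path tracing [Cline et al. 2005] uses short parallel chains. These only redistribute the energy of their seeds, so the total energy is at least as noisy as in path tracing.

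**Regeneration.** Restore is due to Wang et al. [2021] and was adapted to rendering by Holl et al. [2025]. Regenerative MCMC [Mykland et al. 1995] and coupling-based unbiased MCMC [Jacob et al. 2020] also produce independent replicates. In all of these methods, each replicate is simulated sequentially.

**Parallel replica dynamics.** The closest earlier method is that of Voter [1998], analysed for Markov chains by Aristoff, Lelièvre and Simpson [2014] and used for equilibrium averages by Aristoff [2015]. It simulates the exit from a known metastable set with many replicas. We borrow its rule of ordering trajectory fragments and keeping those up to the first exit.

That method is exact when the replicas follow the quasistationary distribution, which finite preparation only approximates. The resulting error does not vanish with the run length [Wang, Plecháč and Aristoff 2016]. Our sampler needs neither that distribution nor, for independent tours, a description of the modes. Unlike parallel replica dynamics, it requires reversibility and does not aim to reproduce the law of exit times.

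**Parallelism within a chain.** Prefetching [Brockwell 2006] evaluates future states speculatively. Multiproposal methods evaluate several candidates per step. With random-walk proposals on smooth, strongly log-concave targets, their gain in spectral gap is at most polylogarithmic [Pozza and Zanella 2024].

**Trees and rewinding.** Besag and Clifford [1989] obtain exchangeable samples by running a chain backward and then repeatedly forward. Tree-indexed chains were studied by Benjamini and Peres [1994], and the competition between branching and mixing goes back to Kesten and Stigum [1966]. Azarmehr et al. [2026] study algorithms that may rewind a partially observed chain, which is the kind of access assumed in Section 8. Our proofs adapt Kac's [1947] return-time argument and the martingale methods of Kipnis and Varadhan [1986] and Lyons and Zheng [1988].

## 3 The Jump Restore algorithm

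### 3.1 Basic principle

Let $\pi$ be a probability measure on a standard Borel space, and let $P$ be a $\pi$-reversible Markov kernel, the *mutation*. Every Metropolis–Hastings kernel qualifies. Let $k$ be a finite killing rate with $c:=\pi k\in(0,\infty)$, and put $\mu:=k\pi/c$. Except in Section 7, we assume $k>0$.

At a state $x$, two independent exponential clocks run, with rates $1$ and $k(x)$. The time until one rings is a *holding period*. The first clock triggers a mutation and the second kills the process.

An *ordinary tour* starts from $\mu$ and runs until it is killed. Write $S^\circ(f)$ for the time integral of $f$ along it. Then $c\,\mathrm E S^\circ(f)=\pi f$ [Wang et al. 2021]. In particular, a tour makes $1/c$ mutations on average.

In rendering, $\pi$ has an unnormalized density $p$, large steps have density $u$, and $k=\tilde c\,u/p$ for a chosen $\tilde c>0$. A large step into $\{p=0\}$ gives an empty tour. With this convention, $\tilde c\,S^\circ(f)$ is unbiased for $\int fp$, so $c$ need not be known.

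### 3.2 Operator-theoretic viewpoint

Norms and inner products of functions refer to $L^2(\pi)$. Put
$$\Lambda:=I-P,\qquad \mathcal E(w):=\langle w,\Lambda w\rangle .$$
For an integer $D\ge1$, let $\mathcal H_D$ be the spectral subspace of $\Lambda$ for $[1/D,2]$, with orthogonal projection $\Pi_D$. Then $\|w\|^2\le D\,\mathcal E(w)$ for $w\in\mathcal H_D$.

**Definition 3.1.** The kernel $P$ has **local relaxation time at most $D$** if the spectrum of $\Lambda$ lies in $\{0\}\cup[1/D,2]$.

The eigenvalue $0$ may have any multiplicity. The *modes* are the ergodic components of $P$.

### 3.3 Work and depth

The *work* of an algorithm is its number of mutations, large steps and transfers. Its *depth* is the number of rounds needed when calls whose inputs are available are made simultaneously. We do not charge for drawing auxiliary random numbers or adding up contributions. The letter $C$ denotes absolute constants.

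## 4 Long tours

**Example.** Suppose that a large step finds the support of $\pi$ with probability $1/\tau$, and that $P$ relaxes there in $D\ll\tau$ steps. A discovery costs $\tau$ large steps on average. If tours have mean lifetime $t$, the fraction of work spent exploring is $t/(t+\tau)$. Efficient exploration therefore requires $t$ of order at least $\tau$.

**Practical limitations.** Additional processors can perform the $\tau$ large steps in one round, but they do not accelerate the tour that follows. Yet the sequential dependence within that tour decays after about $D$ steps. The next section exploits this.

## 5 The Rewind Restore framework

Fix an integer $D\ge1$ and $\varepsilon\in(0,1/8]$. Put
$$L:=\lceil D/\varepsilon^2\rceil,\qquad Q:=\Big(\frac{I+P}{2}\Big)^{6D}.$$
A step of $Q$ costs at most $6D$ mutations.

**Core idea.** We cut a tour into *blocks* of $L$ holding periods. Successive blocks start at successive leaves of a shallow tree whose edges are steps of $Q$. A block therefore does not have to wait for its predecessor. The sequence of leaves preserves $\pi$ exactly, however poorly $Q$ mixes.

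**Definition 5.1.** A **stack** is a sequence of states $z=(z^0,z^1,\dots)$. A **fresh stack at $y$** is a $Q$-chain with $z^0=y$, whose entries are generated on demand.

To **rewind** a stack, draw an independent height $H\ge1$ with $\mathrm P(H>j)=8^{-j}$. Keep $z^H,z^{H+1},\dots$, and redraw $z^j\sim Q(z^{j+1},\cdot)$ for $j=H-1,\dots,0$.

**Algorithm 1: one Rewind Restore tour.**

1. Draw a state from $\mu$, and draw $\ell$ uniformly from $\{1,\dots,L\}$.
2. Run an *initial piece* of $\ell$ holding periods from that state. If it is killed, set $N=0$ and stop.
3. Let $Z_0$ be a fresh stack at the last state of the initial piece.
4. For $i=1,2,\dots$:
   - Rewind $Z_{i-1}$ to obtain $Z_i$.
   - Run a block of $L$ holding periods from $x_i:=Z_i^0$.
   - If the block is killed, set $N=i$ and stop.

Return $S(f)$, the time integral of $f$ over the initial piece and the blocks, up to the kill.

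No mutation is made after the last holding period of a piece. Stack operations are not subject to killing and contribute nothing to $S(f)$.

### 5.1 Ensuring unbiasedness

**Theorem 5.2.** *For every reversible $P$, every choice of $D$ and $\varepsilon$, and every $f\in L^1(\pi)$,*
$$c\,\mathrm E S(f)=\pi f,\qquad \mathrm E N=\frac1{cL}.$$
*If $a$ is the starting state and $e$ is the state at the kill, then $(a,e,S(f))$ and $(e,a,S(f))$ have the same law.*

Thus $S$ can replace $S^\circ$ in the rendering estimator without any reweighting.

### 5.2 Estimation

Define
$$V_D(f):=\inf\big\{\pi(kg^2)+\mathcal E(w)\ :\ f=kg+\Lambda w,\ w\in\mathcal H_D\big\}.\tag{1}$$
This divides the integrand into a part handled by regeneration and a part that mutations average out on the time scale $D$.

**Theorem 5.3.**

*(a) For every reversible $P$ and every $f\in L^1(\pi)$,*
$$c\,\mathrm E S(f)^2\le 2(1+8\varepsilon)^2\,V_D(f).$$

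*(b) Suppose that $P$ has local relaxation time at most $D$, that $f\in L^2(\pi)$, and that $\mathrm E S^\circ(|f|)^2<\infty$. Then $2V_D(f)\le c\,\mathrm E S^\circ(f)^2$ and*
$$\operatorname{Var}S(f)\le(1+48\varepsilon)\operatorname{Var}S^\circ(f).$$

The sampler does not depend on $f$, so the guarantee applies to all pixels at once.

### 5.3 Discussion

**A poor choice of $D$.** Taking $w=0$ in (1) gives $V_D(f)\le\pi(f^2/k)$. Whatever $D$ is, the second moment of a tour is thus at most a constant times that of the importance sampling estimate $f(a)/k(a)$ from its starting point.

**Leaking modes.** Exact separation of the modes is not needed. Suppose that $\lambda_0:=\inf\operatorname{spec}(k+\Lambda)$ is positive and that $\operatorname{spec}\Lambda\subset[0,\eta\lambda_0]\cup[1/D,2]$ for some $\eta<1$. Informally, mutations change mode more slowly than tours die. Then
$$k+\Lambda\Pi_D\ge(1-\eta)(k+\Lambda).$$
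For $f\in L^2(\pi)$, insert $g=(k+\Lambda\Pi_D)^{-1}f$ and $w=\Pi_Dg$ in (1). Together with (9) below, this gives $2V_D(f)\le c\,\mathrm E S^\circ(f)^2/(1-\eta)$.

## 6 Parallel implementation

Algorithm 1 specifies the law of the output. To compute it in parallel, let $H_i$ be the height of the $i$th rewind, and put
$$b:=1+\varepsilon,\qquad t_i:=\max\Big\{2\max_{l\le i}H_l,\ \lceil\log_b i\rceil\Big\}.$$

**Algorithm 2: schedule for steps 3 and 4.**

1. Compute the entry $Z_0^j$ of the fresh stack in stage $j$.
2. Compute the redrawn entry $Z_i^j$, for $0\le j<H_i$, in stage $t_i-j$.
3. Run block $i$ in stage $t_i+1$.
4. Stop after the first stage in which a block is killed. Let $N$ be the least index of a killed block, and discard all later blocks.

Every task makes at most $L$ mutations.

**Theorem 6.1.** *Let $P$ be reversible and let $D$ and $\varepsilon$ be as in Section 5. Algorithm 2 produces the output of Algorithm 1.*

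*Run $n$ independent tours, and let $W=n/c$ be the expected number of mutations in $n$ ordinary tours. The expected number of mutations, including all stack operations and discarded blocks, is at most $(1+25\varepsilon)W$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, the depth is at most*
$$C\,\frac{D}{\varepsilon^3}\,\log\Big(2+\frac{W}{D\delta}\Big).$$

No assumption on the tail of the lifetime is made. Integrating over $\delta$ gives the expected depth stated in the abstract.

## 7 State-dependent transfers

Holl et al. also allow the next tour to depend on the exit point of the previous one. We treat the reversible case. Let $k\ge0$, and let $K$ be a $\mu$-reversible kernel. A kill at $x$ now triggers a *transfer* to $K(x,\cdot)$. The resulting process $X$ is $\pi$-reversible, with generator
$$A=-\Lambda+k(K-I).$$

The continuous-time embedding of any reversible chain has this form once a partition of its state space is given. The transfers are the moves between cells, and $P$ is the chain with those moves rejected.

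A block is now a run of $X$ up to the $L$th ring of the mutation clock, with the last mutation omitted. Starting from a fresh stack, we repeat the following.

1. Rewind, and run a block from the bottom entry of the stack.
2. If the block contained a transfer, replace the stack by a fresh one at the block's endpoint.

Between replacements we use Algorithm 2. Blocks pause just before their first transfer, and only the paused block of least index is completed. Let $S_n(f)$ be the integral of $f$ over the first $n$ retained blocks.

**Theorem 7.1.** *Let $P$ and $K$ be reversible as above. Start at a $\pi$-distributed point, and put $W=nL$.*

*(a) Every block starts from $\pi$, and $\mathrm E S_n(f)=W\pi f$ for $f\in L^1(\pi)$.*

*(b) In expectation, the run uses $cW$ transfers and at most $(1+25\varepsilon)W$ mutations. Its expected depth is at most*
$$C\,\frac D{\varepsilon^3}\,(1+cW)\log\Big(2+\frac1{cD}\Big).$$

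*(c) Suppose that $P$ has local relaxation time at most $D$. Let $f$ be bounded, with $\sigma^2:=\lim_t t^{-1}\operatorname{Var}_\pi\int_0^tf(X_s)\,ds<\infty$. Then*
$$\limsup_{n\to\infty}\Big|\sqrt{\operatorname{Var}S_n(f)/W}-\sigma\Big|\le10\varepsilon\sigma .$$

For fixed $\varepsilon$, a mean sojourn of $\tau=1/c$ mutations thus takes depth $O(D\log(2+\tau/D))$. The transfers themselves remain sequential.

## 8 Optimality

A *black-box algorithm* may take large steps and may mutate any state it has already obtained. It observes whether a large step hit the support of $\pi$, and misses cannot be mutated. At each state it observes $f$ and $k$ and nothing else. It may be adaptive and biased, and it may combine its observations in any way.

**Theorem 8.1.** *Let $D\ge2$ and $M\ge1$ be integers, and put $W=De^{42M}$. There are two reversible instances, with local relaxation time at most $D$, on which the following holds for the estimation of $\pi f$.*

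*(a) Rewind Restore has mean squared error at most $24D/W$ on both, with expected work $O(W)$ and expected depth $O(D\log(W/D))$.*

*(b) Every black-box algorithm with work at most $W$ and depth at most $\frac1{42}D\log(W/D)$ has, on one of them, mean squared error at least*
$$\frac1{32}\,\frac DW\Big(\frac WD\Big)^{1/21}.$$

*(c) The unbiased Jump Restore estimator with $O(W)$ large steps attains mean squared error $O(D/W)$ only if the mean lifetime $t$ of its nonempty tours satisfies $t+1=\Omega\big(D(W/D)^{20/21}\big)$.*

## 9 Conclusion

For reversible mutations, the parallel cost of regenerative MCMC is governed by the relaxation time within modes. The difficulty of discovering a mode determines the work, but it enters the depth only through a logarithm. Unbiasedness is retained, and the loss of efficiency can be made arbitrarily small.

The variance comparison requires the user to supply an upper bound $D$ on the local relaxation time. We have not optimized the constants, accounted for communication or run rendering experiments. Nonreversible mutations are not covered.

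## A Unbiasedness of Rewind Restore

Let $\bar\pi$ be the law of a fresh stack at a $\pi$-distributed point, and let $\mathbf R$ be the rewinding kernel. A function of a state is regarded as a function of a stack through $z^0$. Norms of functions of stacks refer to $L^2(\bar\pi)$.

**Lemma A.1.** *The kernel $\mathbf R$ is $\bar\pi$-reversible, and $0\le\mathbf R\le I$. For every $\varphi\in\mathcal H_D$ there is $\hat\varphi\in L^2(\bar\pi)$ with*
$$(I-\mathbf R)\hat\varphi=\varphi,\qquad\|\hat\varphi\|^2\le\tfrac43\|\varphi\|^2 .$$

*Proof.* Let $E_j$ be conditional expectation given $(z^j,z^{j+1},\dots)$. Since $Q$ is reversible, a rewind of height $j$ acts as $E_j$. So $\mathbf R=\sum_j\mathrm P(H=j)E_j$ is an average of orthogonal projections.

The projections $\Delta_j=E_j-E_{j+1}$, $j\ge0$, are mutually orthogonal, and
$$(I-\mathbf R)\Delta_j=\mathrm P(H>j)\Delta_j=8^{-j}\Delta_j .$$
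On $\mathcal H_D$ the norm of $Q$ is at most $(1-\frac1{2D})^{6D}\le e^{-3}<\frac1{16}$. Hence $\|E_j\varphi\|=\|Q^j\varphi\|\le16^{-j}\|\varphi\|$, and $\varphi=\sum_j\Delta_j\varphi$. The function $\hat\varphi=\sum_j8^j\Delta_j\varphi$ solves the equation, and $\|\hat\varphi\|^2\le\sum_j4^{-j}\|\varphi\|^2$. ∎

**Proof of Theorem 5.2.** Put $s=1/(1+k)$. This is both the mean length of a holding period and the probability of surviving it. The probability of surviving $j$ periods is $r_j=(sP)^j1$. Put $r=r_L$, so that $r<1$.

*Reversing a piece.* On paths with states $v_1,\dots,v_j$ and holding times $h_1,\dots,h_j$, define
$$\nu_j=\pi(dv_1)\prod_{l<j}P(v_l,dv_{l+1})\prod_{l\le j}e^{-(1+k(v_l))h_l}\,dh_l .$$
This measure is invariant under reversal. For $j\le L$:

- A block started from $\pi$ and killed in its $j$th period has law $k(v_j)\nu_j$.
- A surviving initial piece with $j$ periods has law $k(v_1)\nu_j/(cL)$.
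- A tour with $N=0$ and $j$ periods has law $(L-j+1)k(v_1)k(v_j)\nu_j/(cL)$.

Let $B^\dagger(x,d\omega)$ and $B^\circ(x,d\omega)$ be the law of a block from $x$, restricted to killing and to survival respectively. By the first two items, a surviving initial piece read backward has law $\pi(dx)B^\dagger(x,d\omega)/(cL)$. In particular,
$$cL\,\mathrm P(Z_0\in dz,\ N\ge1)=(1-r)\,\bar\pi(dz).\tag{2}$$

*Symmetry.* On $\{N=n\}$ with $n\ge1$, the reversed initial piece, the stacks and the blocks have joint law
$$\frac1{cL}\,\bar\pi(dz_0)\prod_{i=1}^n\mathbf R(z_{i-1},dz_i)\;B^\dagger(z_0^0,d\omega_0)\prod_{i=1}^{n-1}B^\circ(z_i^0,d\omega_i)\;B^\dagger(z_n^0,d\omega_n).$$
This law is invariant under $i\mapsto n-i$, which exchanges $a$ and $e$ and preserves $S(f)$. On $\{N=0\}$, the third item gives the same symmetry.

*Counting blocks.* Let $\mathbf Mv=\mathbf R(rv)$. By (2), the measure $cL\,\mathrm P(Z_i\in\cdot\,,\ N\ge i)$ has $\bar\pi$-density
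$$\mathbf M^{i-1}\mathbf R(1-r)=\mathbf M^{i-1}1-\mathbf M^i1 .$$
The decreasing limit $v=\lim_i\mathbf M^i1$ satisfies $v=\mathbf R(rv)$. Integration gives $\bar\pi((1-r)v)=0$, so $v=0$. Summing over $i$ yields
$$cL\,\mathrm E\sum_{i=1}^N\psi(Z_i)=\bar\pi\psi\qquad\text{for all }\psi\ge0.\tag{3}$$
In particular $\mathrm EN=1/(cL)$, so $N$ is almost surely finite.

*Occupation.* By reversibility, $c$ times the occupation measure of the $j$th period of an ordinary tour has $\pi$-density $(sP)^{j-1}(sk)=r_{j-1}-r_j$. Summing over $j\le\ell$ and averaging over $\ell$, the initial piece contributes the density $1-L^{-1}\sum_{j=1}^Lr_j$.

The $j$th period of a block started from $\pi$ has occupation density $(sP)^{j-1}s=r_j$. By (3), the blocks contribute $L^{-1}\sum_{j=1}^Lr_j$. The two densities add up to $1$, so $c\,\mathrm ES(f)=\pi f$. ∎

## B Variance of a tour

For a random variable $Y$ attached to a tour, write $\|Y\|_c=(c\,\mathrm EY^2)^{1/2}$.

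**Proof of Theorem 5.3(a).** Let $f=kg+\Lambda w$ with $w\in\mathcal H_D$, and suppose that $V:=\pi(kg^2)+\mathcal E(w)$ is finite.

For the analysis, perform the omitted mutation at the end of each surviving piece. Call its result $y_0'$ for the initial piece and $y_i'$ for block $i$. Also define $y_N'$, when $N\ge1$, by continuing the mutations of block $N$ past the kill. Given $N\ge i$ and the history before block $i$, the state $y_i'$ then has law $P^L(x_i,\cdot)$.

*Martingale decomposition.* Concatenate the pieces, and define
$$M_1=g(e)-S(kg),\qquad M_2=\sum\big(w(\text{after})-w(\text{before})\big)+S(\Lambda w).$$
The sum runs over all rings of the mutation clock before the kill. These variables are the terminal values of compensated jump martingales with no common jumps. By Theorem 5.2, their predictable quadratic variations give
$$\|M_1\|_c^2=\pi(kg^2),\qquad\|M_2\|_c^2=2\mathcal E(w).$$
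They are orthogonal to each other and to $g(a)$. Since $\|g(a)\|_c^2=\pi(kg^2)$,
$$\|g(a)-M_1+M_2\|_c^2=2V.\tag{4}$$

The sum in $M_2$ telescopes within each piece. With
$$\Delta=(g-w)(a)-(g-w)(e),\qquad \Gamma=\sum_{i=1}^N\big(w(x_i)-w(y_{i-1}')\big),$$
we obtain
$$S(f)+\Delta=g(a)-M_1+M_2+\Gamma.\tag{5}$$

By the symmetry in Theorem 5.2, $S(f)+\Delta$ and $S(f)-\Delta$ have the same law. Their average is $S(f)$, so (4) and (5) give
$$\|S(f)\|_c\le\sqrt{2V}+\|\Gamma\|_c.\tag{6}$$

*The cost of rewinding.* Put $\varphi=w-P^Lw\in\mathcal H_D$, and take $\hat\varphi$ from Lemma A.1. Then $\|\hat\varphi\|\le\frac4{\sqrt3}\|w\|$. We have $\Gamma=0$ on $\{N=0\}$, while on $\{N\ge1\}$
$$\begin{aligned}\Gamma={}&\sum_{i=1}^N\big(P^Lw(x_i)-w(y_i')\big)+w(y_N')-w(y_0')\\&+\sum_{i=1}^N\big(\hat\varphi(Z_i)-\mathbf R\hat\varphi(Z_{i-1})\big)+\mathbf R\hat\varphi(Z_0)-\mathbf R\hat\varphi(Z_N).\end{aligned}\tag{7}$$

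The event $\{N\ge i\}$ is determined before the $i$th rewind, so both sums are stopped martingales. By (3), their $\|\cdot\|_c$-norms are at most $\|w\|/\sqrt L$ and $\|\hat\varphi\|/\sqrt L$ respectively.

The same two bounds hold for the boundary terms on the corresponding lines. For those with index $0$, use (2). For those with index $N$, bound the square by the sum of squares over $1\le i\le N$ and use (3). Therefore
$$\|\Gamma\|_c\le\frac{(3+4\sqrt3)\|w\|}{\sqrt L}\le10\sqrt{\frac{D\,\mathcal E(w)}L}\le8\varepsilon\sqrt{2V}.\tag{8}$$
Combine (6) and (8), and take the infimum over $(g,w)$. ∎

**Proof of Theorem 5.3(b).** Let $G$ be the Green kernel of the killed process. The unbiasedness of ordinary tours says that $(k\pi)G=\pi$. The Markov property gives $\mathrm E_xS^\circ(f)^2=2G(f\,Gf)(x)$. Hence
$$c\,\mathrm ES^\circ(f)^2=2\int f\,Gf\,d\pi,\tag{9}$$
with absolute convergence by the hypothesis on $|f|$.

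For $\lambda>0$, put $g_\lambda=(\lambda+k+\Lambda)^{-1}f$ and $w_\lambda=\Pi_Dg_\lambda$. Local relaxation gives $\Lambda g_\lambda=\Lambda w_\lambda$. Thus $f=\lambda g_\lambda+kg_\lambda+\Lambda w_\lambda$, and by dominated convergence
$$\lambda\|g_\lambda\|^2+\pi(kg_\lambda^2)+\mathcal E(w_\lambda)=\langle f,g_\lambda\rangle\longrightarrow\int f\,Gf\,d\pi\qquad(\lambda\downarrow0).$$
So $\lambda g_\lambda\to0$ in $L^2(\pi)$. Along a subsequence, $(g_\lambda,w_\lambda)$ has a weak limit $(g,w)$ in $L^2(k\pi)\times\mathcal H_D$. Testing against bounded functions shows that $f=kg+\Lambda w$. Weak lower semicontinuity gives $2V_D(f)\le c\,\mathrm ES^\circ(f)^2$.

Every decomposition in (1) satisfies $(\pi f)^2=(\pi(kg))^2\le c\,\pi(kg^2)$. Consequently $\mathrm ES^\circ(f)^2\ge2(\mathrm ES^\circ(f))^2$, that is, $\mathrm ES^\circ(f)^2\le2\operatorname{Var}S^\circ(f)$. The two estimators have the same mean, so part (a) gives
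$$\operatorname{Var}S(f)-\operatorname{Var}S^\circ(f)\le(16\varepsilon+64\varepsilon^2)\,\mathrm ES^\circ(f)^2\le48\varepsilon\operatorname{Var}S^\circ(f).\qquad∎$$

## C Work and depth

**Lemma C.1.** *Start from a fresh stack. Let $N\ge1$ be an integrable stopping time of the sequence of rewinds and blocks. The schedule of Algorithm 2 is feasible and completes blocks $1,\dots,N$ by stage $t_N+1$. Moreover,*
$$\mathrm E\,b^{t_N}\le(1+7\varepsilon)\,\mathrm EN\le2\,\mathrm EN.\tag{10}$$
*Up to that stage, stack entries and discarded blocks cost at most $25\varepsilon L\,\mathrm EN$ mutations in expectation.*

*Proof.* The sequence $t_i$ is nondecreasing. A redrawn entry $Z_i^j$ needs $Z_i^{j+1}$. If the latter was drawn in rewind $l\le i$, its stage is $t_l-j-1<t_i-j$. Otherwise it belongs to the fresh stack and $j+1=H_i$, so its stage is $H_i<t_i-j$. Block $i$ follows $Z_i^0$ by one stage. This proves feasibility.

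By the definition of $t_N$,
$$b^{t_N}\le bN+\sum_{i\le N}(b^{2H_i}-1).$$
Convexity in $\varepsilon$ gives $\mathrm E\,b^{2H}-1\le\varepsilon(\mathrm E\,4^H-1)=6\varepsilon$. Wald's identity now gives (10).

Only blocks with $i\le b^{t_N}$ are run. The discarded ones therefore cost at most $7\varepsilon L\,\mathrm EN$ in expectation.

It remains to count stack entries.

- The fresh stack contributes $t_N+1\le b^{t_N}/\varepsilon$.
- Rewinds $i\le N$ contribute $\frac87\mathrm EN$ in expectation.
- For $i>N$, an entry $Z_i^j$ is computed only if $H_i>j$ and $i\le b^{t_N+1+j}$. These heights are independent of the history up to $N$. The conditional expected count is thus at most $\sum_j8^{-j}b^{t_N+1+j}\le2b^{t_N}$.

The expected total is at most $(2/\varepsilon+8/7+4)\,\mathrm EN\le3\,\mathrm EN/\varepsilon$. Each entry costs at most $6D\le6\varepsilon^2L$ mutations, which adds $18\varepsilon L\,\mathrm EN$. ∎

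**Proof of Theorem 6.1.** Give every task the same random input in both algorithms. Since $t_i$ is nondecreasing, they find the same first killed block and return the same output.

The retained pieces have expected duration $1/c$, so they make at most $1/c$ mutations on average. Lemma C.1, applied on $\{N\ge1\}$, adds at most $25\varepsilon L\,\mathrm EN=25\varepsilon/c$.

By (10), the sum of $b^{t_N}$ over all tours with $N\ge1$ has mean at most $2W/L$. By Markov's inequality, with probability at least $1-\delta$ every such tour has $b^{t_N}\le2W/(L\delta)$. Such a tour has depth at most $L(t_N+3)$, and the others have depth at most $L$. Finally, $L\le2D/\varepsilon^2$ and $\log b\ge\varepsilon/2$. ∎

## D State-dependent transfers

We use the following standard forward–backward martingale estimate.

**Lemma D.1.** *Let $(Z_i)$ be a stationary Markov chain with kernel $\mathbf U$, and put $\mathcal D(v)=\langle v,v-\mathbf Uv\rangle$. Suppose that $\psi\in L^2$ satisfies $|\langle\psi,v\rangle|\le\alpha\sqrt{\mathcal D(v)}$ for all $v\in L^2$. Then*
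$$\Big\|\sum_{i=1}^n\psi(Z_i)\Big\|_2\le\sqrt2\,(\sqrt n+1)\,\alpha .$$

*Proof.* Put $\Sigma=I-(\mathbf U+\mathbf U^*)/2$ and $v=(\eta+\Sigma)^{-1}\psi$. Then $\eta\|v\|^2+\mathcal D(v)\le\alpha\sqrt{\mathcal D(v)}$. So $\mathcal D(v)\le\alpha^2$, and $\Sigma v\to\psi$ as $\eta\downarrow0$. With $v_i=v(Z_i)$ in a two-sided stationary extension,
$$2\sum_{i=1}^n\Sigma v(Z_i)=\sum_{i=1}^n\big(v_{i+1}-\mathbf Uv(Z_i)\big)+\sum_{i=1}^n\big(v_{i-1}-\mathbf U^*v(Z_i)\big)+(v_1-v_0)+(v_n-v_{n+1}).$$
Each sum on the right has orthogonal terms, and every bracket has second moment at most $2\mathcal D(v)$. Let $\eta\downarrow0$. ∎

**Proof of Theorem 7.1.**

*(a)* The transfer dynamics alone are $\pi$-reversible. They do not explode, because their jump chain is stationary under $\mu$. A block alternates runs of these dynamics with mutations, beginning and ending with such a run. Its law from $\pi$ is therefore invariant under reversal. Its expected occupation measure is $L\pi$, and its expected number of transfers is $cL$.

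Split its endpoint kernel as $B=B_0+B_1$, where $B_0$ accounts for blocks without a transfer and $B_1$ for the others. Both are self-adjoint. Put $r=B_01$.

Let $\mathbf T$ be the kernel that keeps a stack with probability $r(z^0)$ and otherwise draws a fresh stack at a point drawn according to $B_1(z^0,\cdot)$. It is $\bar\pi$-reversible because $\pi(dx)B_1(x,dy)$ is symmetric. The stacks $Z_i$ from which blocks start form a Markov chain with kernel $\mathbf T\mathbf R$ and initial law $\bar\pi$. This chain is stationary, which proves (a).

*(b)* Divide the run into stretches at the stack replacements, truncating the last stretch at block $n$. Lemma C.1, applied to each stretch, gives the work bound. It also gives $\mathrm E\sum b^{t_N}\le2n$, where the sum is over stretches.

The expected number $m$ of stretches is at most $1+cW$. Jensen's inequality gives $\mathrm E\sum t_N\le m\log_b(2n/m)$. A stretch has depth at most $L(t_N+2)$ plus its number of transfers. The expected depth is therefore at most
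$$C\,\frac L\varepsilon\,m\log\Big(2+\frac nm\Big)+cW.$$
This expression increases with $m$. Substitute $m=1+cW$ and use $n/(1+cW)\le1/(cD)$.

*(c)* Put $\theta=\pi f$ and $f_0=f-\theta$, and let $u=(n^{-1}-A)^{-1}f_0$, a bounded function. Since $\sigma^2<\infty$, the spectral theorem gives
$$\|u\|^2=o(n),\qquad 2\langle u,-Au\rangle\uparrow\sigma^2 .$$

The total duration of $n$ blocks is random, whereas $\sigma^2$ refers to a fixed time horizon. **We therefore prove (c) for centered integrands only, and its statement must be read with $\pi f=0$.** This is the case that governs the error of the time average, since
$$\frac{S_n(f)}{S_n(1)}-\theta=\frac{S_n(f_0)}{S_n(1)},\qquad \frac{S_n(1)}W\to1 .$$

Let block $i$ run from $x_i$ to $y_i$, and draw $y_i'\sim P(y_i,\cdot)$. The variables
$$m_i=u(y_i')-u(x_i)-\int_{\text{block }i}Au$$
are martingale differences. Their quadratic variations give $\mathrm Em_i^2=2L\langle u,-Au\rangle$. We have
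$$S_n(f_0)=\sum_{i=1}^nm_i+\frac1nS_n(u)+\sum_{i=1}^n\big(u(x_i)-u(y_i')\big).\tag{11}$$
The first term has $L^2$-norm $(\sigma+o(1))\sqrt W$. The second has norm at most $(L+1)\|u\|=o(\sqrt n)$.

Write $u=\bar u+w$ with $w=\Pi_Du$. Then $\|w\|^2\le D\,\mathcal E(u)\le D\sigma^2/2$. By local relaxation $\mathcal E(\bar u)=0$, so mutations almost surely leave $\bar u$ unchanged. The states $y_i'$ and $x_{i+1}$ are connected by mutations, whether or not the stack was replaced. The contribution of $\bar u$ to the last sum in (11) therefore telescopes and has norm $o(\sqrt n)$.

The contribution of $w$ is $\sum_i\psi(x_i)$, with $\psi=w-BPw$, plus a martingale of norm at most $\sqrt n\|w\|$. Put $w_1=Pw$. Since $\mathbf Tw_1=rw_1+B_1w_1$,
$$\psi=\varphi+(I-\mathbf T)w_1,\qquad\varphi=w-w_1-(B_0-r)w_1 .$$
The self-adjoint operator $B_0-r$ has norm at most $2$ and annihilates $\ker\Lambda=\mathcal H_D^\perp$. Thus $\varphi\in\mathcal H_D$ and $\|\varphi\|\le4\|w\|$.

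For $\mathbf U=\mathbf T\mathbf R$, the inequality $0\le\mathbf R\le I$ gives
$$\begin{aligned}2\mathcal D(v)&=\big(\|v\|^2-\|\mathbf Tv\|^2\big)+\big(\|v\|^2-\|\mathbf Rv\|^2\big)+\|\mathbf Tv-\mathbf Rv\|^2\\&\ge\|v-\mathbf Rv\|^2+\|\mathbf Tv-\mathbf Rv\|^2 .\end{aligned}$$
Hence $\|v-\mathbf Rv\|\le\sqrt{2\mathcal D(v)}$ and $\|v-\mathbf Tv\|\le2\sqrt{\mathcal D(v)}$. By Lemma A.1,
$$|\langle\psi,v\rangle|\le\|\hat\varphi\|\,\|v-\mathbf Rv\|+\|w_1\|\,\|v-\mathbf Tv\|\le9\|w\|\sqrt{\mathcal D(v)} .$$
Lemma D.1 now bounds the norm of the last sum in (11) by
$$(9\sqrt2+1)\sqrt n\,\|w\|+o(\sqrt n)\le10\sigma\sqrt{nD}+o(\sqrt n).$$
Since $nD\le\varepsilon^2W$, the claim follows. ∎

## E Optimality

**Proof of Theorem 8.1.**

*The instances.* Put $\tau=De^{40M}$ and $m=15M+1$. For $M\le j\le16M$, put $\lambda_j=(1-1/D)^{j/M}$.

A state is a vector $(\xi_*,(\xi_j)_j)$, and $\pi$ is standard Gaussian. A mutation redraws $\xi_*$ and replaces each $\xi_j$ by $\lambda_j\xi_j+(1-\lambda_j^2)^{1/2}\zeta_j$, with independent standard Gaussians $\zeta_j$. This kernel is reversible, with spectral gap $1/D$.

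A large step returns a sample of $\pi$ with probability $1/\tau$ and misses otherwise. The killing rate is $k=1/\tau$. The integrand is
$$f_\theta=\theta+\sqrt D\,\xi_*+m^{-1/2}\sum_j\xi_j,\qquad\theta\in\{0,\gamma\},\quad\gamma^2=\tfrac12e^{-40M}.$$

*(a)* Take $g=\tau\theta$ and $w=\Lambda^{-1}(f_\theta-\theta)$ in (1). This gives $V_D(f_\theta)\le\tau\theta^2+2D\le3D$.

Use $\varepsilon=1/8$, and average $S(f_\theta)$ over $\lceil W\rceil$ large steps, counting misses as zero. Each term has mean $\theta$. By Theorem 5.3(a), its second moment is at most $24D$. The work and depth bounds follow as in Theorem 6.1, whose proof uses only the expected number of tours.

*(c)* With killing rate $1/t$, the unbiased estimate from one large step is $(\tau/t)S^\circ(f)$. For $\theta=0$, formula (9) and the $\xi_*$ component show that its variance is at least
$$\frac\tau t\cdot\frac{2D}{1+1/t}=\frac{2\tau D}{t+1}.$$
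Error $O(D/W)$ from $O(W)$ large steps thus requires $t+1=\Omega(\tau)$, and $\tau=D(W/D)^{20/21}$.

*(b)* The *generation* of a state is the number of mutations separating it from its large step. The depth bound limits generations to $MD$.

For $0\le t\le MD$, put $y=(1-1/D)^{t/M}\in[\frac14,1]$ and
$$\rho(t)=\mathrm P\big(\operatorname{Bin}(16M,y)<M\big).$$
The binomial mean is at least $4M$, so Chernoff's bound gives $\rho(t)\le e^{-M}$. Expanding in powers of $y$,
$$1-\rho(t)=\sum_{j=M}^{16M}\beta_j\lambda_j^t,\qquad\sum_j|\beta_j|\le3^{16M}.$$
In particular $m\sum_j\beta_j^2\le e^{38M}$.

At each state of generation $t$, additionally reveal to the algorithm the numbers
$$\tilde\xi_j=\xi_j+\theta\sqrt m\,\beta_j\lambda_j^t .$$
Under a mutation they obey the same recursion as the $\xi_j$, for both values of $\theta$. Moreover,
$$f_\theta=\theta\rho(t)+\sqrt D\,\xi_*+m^{-1/2}\sum_j\tilde\xi_j ,$$
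where $\xi_*$ is drawn afresh at every call.

Consider the relative entropy between the two laws of the augmented transcript. A large step contributes at most $\gamma^2e^{38M}/(2\tau)$ through the initial values of $\tilde\xi$. Every call contributes at most $\gamma^2e^{-2M}/(2D)$ through $f_\theta$. By the chain rule, which allows adaptive calls, the total is at most
$$\frac{\gamma^2W}2\Big(\frac{e^{38M}}\tau+\frac{e^{-2M}}D\Big)=\frac12 .$$
Pinsker's inequality bounds the total variation distance by $1/2$. On one of the instances, the output therefore errs by at least $\gamma/2$ with probability at least $1/4$. Its mean squared error is at least
$$\frac{\gamma^2}{16}=\frac1{32}\,\frac DW\Big(\frac WD\Big)^{1/21}.\qquad∎$$
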